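# A Finite Index Property of Permuted Regular Languages and Its Application to Learning without the Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even linear languages, and several larger families, can be learned because a known permutation of the positions makes them regular. We prove that the permutation need not be known. Suppose that some permutation turns the words of length $n$ of a language into those accepted by an automaton with $s$ states. One deterministic algorithm, which is given neither the permutation nor $s$, identifies these words from membership and equivalence queries in time $n^{O(s^4)}$. Thus every language that is regular up to a rearrangement of positions is learnable in time polynomial in the word length. The hypotheses consist of a permutation and an automaton, and for such hypotheses we show that the exponent must grow at least linearly with $s$.

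## 1 Introduction.

Grammatical inference has efficient algorithms for the regular languages, such as Angluin's algorithm with membership and equivalence queries [2]. A standard way to go further is to transform the words so that the target becomes regular, learn the transformed language, and undo the transformation.

The even linear languages of Amar and Putzolu [1] are the basic example. Takada [16] reduced their inference to that of regular control sets. Sempere and García [15] carried out the reduction by reading $a_1\cdots a_n$ in the order $a_1a_na_2a_{n-1}\cdots$, and derived from it a characterization by a relation of finite index. Takada [17] obtained a hierarchy of learnable families by iterating his construction, and Fernau and Sempere [8] considered general families of permutations. In all these works the learner is given the transformation. But the transformation says which positions of a word belong together, and this is the structure that one would most like to infer.

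For words of a fixed length, unknown reading orders have been studied in terms of ordered binary decision diagrams. Gavaldà and Guijarro [9] learn these diagrams when the order is given. Nakamura [13] learns diagrams of width two without the order, which covers binary automata with two states. For the algebraic version of the diagrams, Bhargava, Dutta, Ghosh and Tengse [6] prove that finding an order of prescribed width is NP-hard, and give algorithms for generic instances. We know of no earlier result that covers all automata and all permutations.

In this work we remove the knowledge of the permutation from the reduction. For every automaton, and for all $n!$ permutations, the words of length $n$ can be learned in time polynomial in $n$ (Theorem 3). An automaton with the fewest possible states, together with its permutation, can then be recovered in quasi-polynomial time without further queries (Theorem 4). With our form of hypotheses, the degree of the polynomial has to grow with the number of states (Theorem 5).

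The learner starts by assuming every linear rule on a bounded number of positions, and uses each counterexample to refute one of them. Two facts make this work. First, the true rules have finite index on every interval of the hidden order (Theorem 1). Second, a usable order can be computed from any system with this property, however many false rules it contains (Theorem 2).

Several ingredients are borrowed. Standard words come from the theory of Gröbner bases. The counting in Theorem 1 is a form of the lemma behind Bergman's gap theorem (see [10, Chapter 2] and [5]). Lemma 2 uses the span computation of Tzeng [18]. Keeping one large set for each small certificate resembles the branch-width test of Oum and Seymour [14], and tracing a counterexample back to a false rule is the method of [3].

## 2 Basic definitions and notation.

Let $\Sigma$ be a fixed ordered alphabet. Constants in $O(\cdot)$ may depend on it. We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and take logarithms in base 2. A DFA is a complete deterministic finite automaton.

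For a permutation $\pi$ of $[n]$ and $x\in\Sigma^n$, let $x\circ\pi=x_{\pi(1)}\cdots x_{\pi(n)}$. A *$\pi$-interval* is a set $\{\pi(i),\pi(i+1),\dots,\pi(j)\}$ with $i\le j$. A pair $(\pi,A)$, where $A$ is a DFA, *describes* the set $\{x\in\Sigma^n: x\circ\pi\in L(A)\}$. We identify this set with its characteristic function $f:\Sigma^n\to F$, where $F$ is the field with two elements.

**Definition 1.** A language $L$ is a *permuted regular language with $s$ states* if there are a DFA $A$ with $s$ states and permutations $\pi_n$ such that $(\pi_n,A)$ describes $L\cap\Sigma^n$ for every $n$.

Every even linear language is permuted regular [15]. So are $\{ww: w\in\Sigma^*\}$ and $\{a^mb^mc^m:m\ge0\}$, by interleaving halves and thirds. The permutations $\pi_n$ are arbitrary and unrelated to each other, so each length is a separate learning problem.

The learner is given only $\Sigma$ and $n$. A *membership query* returns $f(x)$. An *equivalence query* proposes a pair $(\tau,B)$. It is accepted if the pair describes $f$, and is otherwise answered with an arbitrary word of $\Sigma^n$ on which the pair is wrong. Learning ends with an accepted query. Writing the hypotheses counts toward the running time.

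For $T\subseteq[n]$, a *word on $T$* is a map $T\to\Sigma$. These words form the set $\Sigma^T$, which we order lexicographically using the natural order of the positions. If $u$ and $v$ are words on disjoint sets, $uv$ is their union. Note that $u<u'$ implies $uv<u'v$. We write $F[\Sigma^T]$ for the vector space with basis $\Sigma^T$. The function $f$ and the maps $u\mapsto uv$ are extended linearly.

## 3 A finite index property of the permuted regular languages.

We first describe a target in terms that do not mention its permutation.

**Definition 2.** A *rule* on a nonempty set $t\subseteq[n]$ is a vector $r\in F[\Sigma^t]$. The function $f$ *satisfies* $r$ if $f(rv)=0$ for every $v\in\Sigma^{[n]\setminus t}$.

A *system of arity $\ell$* assigns a subspace $R_t\subseteq F[\Sigma^t]$ to every nonempty $t$ with $|t|\le\ell$. The *canonical system* of $f$ of arity $\ell$ consists of all the rules on such sets that $f$ satisfies. A system *covers* $f$ if it contains the canonical system of the same arity.

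A system that covers $f$ may also contain rules that $f$ violates.

**Definition 3.** Given a system and $T\subseteq[n]$, let
$$J_T=\operatorname{span}\{rv:\ t\subseteq T,\ r\in R_t,\ v\in\Sigma^{T\setminus t}\}.$$
A word on $T$ is *standard* if it is not congruent modulo $J_T$ to a sum, possibly empty, of smaller words. The set of standard words is denoted by $N_T$. The system has *index at most $D$ along $\pi$* if $|N_I|\le D$ for every $\pi$-interval $I$.

The standard words form a basis of $F[\Sigma^T]/J_T$. Let $\rho_T(z)$ be the unique sum of standard words congruent to $z$. Let $c(T)$ be the number of different vectors $\rho_T(u)$ with $u\in\Sigma^T$, so that $c(T)\le2^{|N_T|}$. The set $N_\emptyset$ consists of the empty word.

**Lemma 1** *The restriction of a standard word to a subset is standard. Moreover, for all $S,T\subseteq[n]$, disjoint or not,*
$$|N_{S\cup T}|\le|N_S|\,|N_T|,\qquad c(S\cup T)\le c(S)\,c(T).$$

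*Proof.* Let $S\subseteq U$ and $v\in\Sigma^{U\setminus S}$. The map $u\mapsto uv$ preserves the order and sends $J_S$ into $J_U$. So if $u$ is congruent to a sum of smaller words, then so is $uv$. This proves the first claim. The first inequality follows, since a word on $S\cup T$ is determined by its two restrictions.

In the same way, if a word is the least word in its congruence class, then so are its restrictions. Counting these words gives the second inequality. ∎

The next theorem is where we use the fact that an automaton has the same transitions at every position.

**Theorem 1** *Let $f$ be described by $(\pi,A)$, where $A$ has $s$ states. Every system of arity $2s^2+1$ that covers $f$ has index at most $s^4$ along $\pi$.*

*Proof.* Put $d=s^2$ and $\ell=2d+1$. For $w\in\Sigma^*$, let $\mu(w)$ be its $s\times s$ transition matrix over $F$. Then $f(x)=\alpha\,\mu(x\circ\pi)\,\beta$, where $\alpha$ and $\beta$ indicate the initial and the final states.

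Call a string $w$ *reduced* if $\mu(w)$ is not in the span of the matrices of the lexicographically smaller strings of the same length. The reduced strings of one length have linearly independent matrices, so there are at most $d$ of them. Call a string *locally reduced* if all its factors of length at most $\ell$ are reduced.

Suppose that $1\le|w|\le\ell$ and $w$ is not reduced. Then there is a vector $r=w+\sum w'$, with all $w'<w$, such that $\mu(r)=0$. If we place $r$ on consecutive positions of the order $\pi$, we obtain a rule that $f$ satisfies, and this rule belongs to the system.

Let $I$ be a $\pi$-interval of size $m$, and read the words on $I$ in the order $\pi$. By the preceding paragraph, a string that is not locally reduced is congruent modulo $J_I$ to a sum of lexicographically smaller strings. Hence the locally reduced strings of length $m$ span $F[\Sigma^I]/J_I$. It remains to show that there are at most $d^2$ of them.

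This is clear for $m\le\ell$. For $m>\ell$, we show that a locally reduced string is determined by its prefix of length $2d$ and its suffix of length $d$. Both are reduced, so the bound follows.

Suppose that two locally reduced strings $w\ne w'$ share this prefix and this suffix. Let $i$ be the first position where they differ, so that $2d<i\le m-d$. Consider the $d+1$ factors of $w$ of length $\ell$ that end at $i,i+1,\dots,i+d$. Two of them coincide, say those ending at $i+a$ and $i+b$ with $a<b$. For $p=b-a$ we get $w_j=w_{j-p}$ whenever $i+b-2d\le j\le i+b$. In particular, $1\le p\le d$ and
$$w_j=w_{j-p}\qquad(i-d\le j\le i).$$
The same holds for $w'$ with some $q$, $1\le q\le d$. Since $w$ and $w'$ agree before position $i$,
$$w_i=w_{i-p}=w'_{i-p}=w'_{i-p-q}=w_{i-p-q}=w_{i-q}=w'_{i-q}=w'_i,$$
a contradiction. ∎

**Example**

Let $f$ be the set of words $ww$ of length $2m$ over $\{a,b\}$, with its canonical system of arity 2. On each pair $\{i,m+i\}$ it satisfies the rules $ab$, $ba$ and $aa+bb$, so the only standard word on the pair is $aa$. An interval of the order $1,m+1,2,m+2,\dots$ consists of whole pairs and at most two further positions. By Lemma 1, the index along this order is at most 4. In contrast, all $2^m$ words on $\{1,\dots,m\}$ are standard.

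We now show that a system of finite index can be used without knowing $\pi$. We begin with the computation of standard words along a given list of distinct positions $i_1,\dots,i_m$. Put $T_j=\{i_1,\dots,i_j\}$ and $\rho_j=\rho_{T_j}$. We call the sets $T_j$ the *prefixes* of the list.

For $u\in\Sigma^{T_{j-1}}$ and a letter $a$ at position $i_j$, put
$$\varepsilon_j(ua)=\rho_{j-1}(u)\,a.$$
The linear map $\varepsilon_j$ is a projection onto the space $E_j$ spanned by the words $ua$ with $u\in N_{T_{j-1}}$, and it preserves classes modulo $J_{T_j}$. Hence
$$K_j:=E_j\cap J_{T_j}=\varepsilon_j(J_{T_j}).$$

**Lemma 2** *Suppose that $|N_{T_j}|\le W$ for all $j$. In time polynomial in $W$ and $n^\ell$ one can compute, for every $j$:*

- *the set $N_{T_j}$;*
- *for each letter $a$, the linear map that sends $\rho_{j-1}(u)$ to $\rho_j(ua)$;*
- *a basis of $K_j$ consisting of vectors $\varepsilon_j(rv)$, each given with its set $t\subseteq T_j$, its rule $r\in R_t$ and its word $v\in\Sigma^{T_j\setminus t}$.*

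*Proof.* We use induction on $j$. If $i_j\notin t$, then $\varepsilon_j(rv)=0$. So fix $t$ with $i_j\in t\subseteq T_j$ and $|t|\le\ell$. For $0\le e<j$ and $v\in\Sigma^{T_e\setminus t}$, define the tuple
$$z_e(v)=\big(\rho_e(u|_{t\cap T_e}\,v)\big)_{u\in\Sigma^t}.$$
It lies in a space of dimension at most $|\Sigma|^\ell W$.

Let $e+1<j$. If $i_{e+1}\in t$, then $z_{e+1}(v)$ is the image of $z_e(v)$ under a known linear map. If $i_{e+1}\notin t$, the same is true of $z_{e+1}(va)$, with one map for each letter $a$. Thus a set of words whose tuples span all the $z_e(v)$ yields such a set for $e+1$, and Gaussian elimination prunes it to a basis. We continue up to $e=j-1$.

The vector $\varepsilon_j(rv)$ is a bilinear function of $r$ and $z_{j-1}(v)$. Let $t$ vary, let $r$ range over a basis of $R_t$, and let $v$ range over the words retained for $t$. The resulting vectors span $K_j$, and we select a basis among them.

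By Lemma 1, every standard word on $T_j$ is one of the basis words of $E_j$. Scan these words in increasing order, and keep those that are independent, modulo $K_j$, of the words already kept. This gives exactly $N_{T_j}$, since every word is congruent to a sum of standard words that do not exceed it. It also gives $\rho_j$ on $E_j$, and $\rho_j(ua)=\rho_j(\rho_{j-1}(u)\,a)$. ∎

The system need not determine the intervals of $\pi$, and exponentially many sets may have few standard words. The following notion lets us replace each interval by a superset that we can compute.

**Definition 4.** A set $G\subseteq T$ is a *key* of $T$ if different words of $N_T$ have different restrictions to $G$.

**Lemma 3**

1. *If $G_j$ is a key of $S_j$ for every $j$, then $\bigcup G_j$ is a key of $\bigcup S_j$.*
2. *If $G$ is a key of $S$ and $S$ is a key of $T$, then $G$ is a key of $T$.*
3. *If $G$ is a key of $T$ and $G\subseteq S\subseteq T$, then $S$ is a key of $T$ and $|N_T|\le|N_S|$.*
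4. *If $|N_T|\le D$, where $D\ge1$, then $T$ has a key with fewer than $D$ elements.*

*Proof.* Restrictions of standard words are standard. So in (1), two standard words that agree on every $G_j$ agree on every $S_j$. In (2), two standard words that agree on $G$ agree on $S$, and hence on $T$. In (3), restriction is an injection of $N_T$ into $N_S$.

Statement (4) is Bondy's theorem [7]. Start with $G=\emptyset$. While two words of $N_T$ agree on $G$, add a position where they differ. Each step increases the number of restrictions, so there are at most $D-1$ steps. ∎

Given $D$, we call a set $T$ *small* if $|N_T|\le D$. The word refers to $N_T$, and $T$ itself may have many elements.

**Theorem 2** *There is an algorithm that, given a system of arity $\ell$ and an integer $D\ge1$, runs in time $n^{O(\ell+D)}$ and either fails or returns a permutation $\tau$. If it returns $\tau$, then $[n]$ is small, and every set $\{\tau(1),\dots,\tau(j)\}$ is a union of at most $5\log n$ small sets. It does not fail if the system has index at most $D$ along some permutation.*

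*Proof.* We build families $\mathcal F_0,\mathcal F_1,\dots$ of lists of distinct positions, and identify a list with its set of elements when convenient. When lists are concatenated, only the first occurrence of each position is kept.

The family $\mathcal F_0$ consists of the small singletons. We obtain $\mathcal F_{e+1}$ from $\mathcal F_e$ as follows.

- For all $X,Y\in\mathcal F_e$, possibly equal, compute the standard words on the concatenation $XY$ by Lemma 2. Call $XY$ a *candidate* if it is small.
- For every set $G$ with $|G|<D$ that is a key of some candidate, let $U_G$ be the concatenation of all the candidates with key $G$. The lists $U_G$ form $\mathcal F_{e+1}$.

The algorithm stops at $e=\lceil\log n\rceil$. It returns a list of $\mathcal F_e$ that contains all $n$ positions, and fails if there is none.

*Claim A. Every list in $\mathcal F_e$ is small, and each of its prefixes is a union of at most $2e+1$ small sets.*

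This is clear for $e=0$. For the induction step, consider the union of one or more candidates with the same key $G$. By Lemma 3(1), it has key $G$. By Lemma 3(3), applied to one of these candidates, it is small. In particular $U_G$ is small.

A prefix of $U_G$ is the union of some complete candidates and a prefix of one further candidate $XY$. The complete candidates together form one small set. A prefix of $XY$ is either a prefix of $X$, or the union of the small set $X$ and a prefix of $Y$. So at most $2+(2e+1)$ small sets are needed.

*Claim B. Suppose that the system has index at most $D$ along $\pi$. Then every $\pi$-interval $I$ with $|I|\le2^e$ is a key of some list in $\mathcal F_e$.*

For $e=0$, the list is $I$ itself. If $|I|\le2^{e+1}$, write $I=I_1\cup I_2$ with $\pi$-intervals of size at most $2^e$. By induction these are keys of lists $X,Y\in\mathcal F_e$. By Lemma 3(1), $I$ is a key of $XY$. Hence $|N_{XY}|\le|N_I|\le D$, and $XY$ is a candidate.

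By Lemma 3(4), $I$ has a key $G$ with $|G|<D$. By Lemma 3(2), $G$ is a key of $XY$. Therefore $G\subseteq I\subseteq U_G$. Since $G$ is a key of $U_G$, so is $I$. This proves Claim B.

Claim B with $I=[n]$ shows that the algorithm does not fail under the stated assumption. Claim A gives the properties of $\tau$, because $2\lceil\log n\rceil+1\le5\log n$.

For the running time, Claim A and Lemma 1 show that Lemma 2 always applies with $W\le D^{5\log n}=n^{5\log D}$, whether or not the assumption holds. Every family has at most $(n+1)^D$ lists, and there are at most $(n+1)^D$ sets $G$. The total time is $n^{O(\ell+D)}$. ∎

## 4 Application to learning with an unknown permutation.

Suppose that Theorem 2 has returned $\tau$ for some system. We apply Lemma 2 to the list $\tau(1),\dots,\tau(n)$, with $W\le n^{5\log D}$, and keep its notation. The associated hypothesis is
$$h(x)=f(\rho_n(x)).$$
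It is determined by membership queries on the at most $D$ words of $N_{[n]}$.

This hypothesis is described by a pair $(\tau,B)$. The states of $B$ are the pairs $(j,\rho_j(u))$ with $u\in\Sigma^{T_j}$, together with a sink. The transitions are the linear maps of Lemma 2, and $(n,z)$ is final if $f(z)=1$. By Lemma 1 and Theorem 2,
$$c(T_j)\le(2^D)^{5\log n}=n^{5D}.$$
So $B$ can be constructed by breadth-first search in time $n^{O(\ell+D)}$.

A counterexample shows that some rule of the system is false. Rewriting $x$ into $\rho_n(x)$ one rule at a time might take exponentially many steps, so we find a false rule by descending along $\tau$.

**Lemma 4** *Given $x$ with $h(x)\ne f(x)$, one can find $t$, $r\in R_t$ and $v\in\Sigma^{[n]\setminus t}$ with $f(rv)=1$, using membership queries and time polynomial in $W$ and $n^\ell$.*

*Proof.* Define linear maps $P_j$ on $F[\Sigma^n]$ by $P_j(uw)=\rho_j(u)\,w$, for $u\in\Sigma^{T_j}$ and $w\in\Sigma^{[n]\setminus T_j}$. Call a word $y$ *bad at level $j$* if $f(P_jy)\ne f(y)$. This can be tested with at most $W+1$ membership queries. The word $x$ is bad at level $n$, and no word is bad at level 0.

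Let $y=uw$ be bad at level $j$, with $u\in\Sigma^{T_j}$. The vector $\rho_j(u)-\varepsilon_j(u)$ belongs to $K_j$. Write it in the basis of Lemma 2 as $\sum_k\varepsilon_j(r_kv_k)$, with at most $|\Sigma|W$ terms. Multiplying by $w$ gives
$$P_jy-P_{j-1}y=\sum_kP_{j-1}(r_kv_kw).$$

Test $y$, and every word that occurs in some $r_kv_kw$, for being bad at level $j-1$. If one of them is bad, continue with that word at level $j-1$. If none is, applying $f$ to the equation gives
$$1=f(P_jy)-f(y)=\sum_kf(r_kv_kw),$$
and one of the terms is the required violation. This second case must occur within $n$ steps. ∎

We can now prove the main result.

**Theorem 3** *There is a deterministic learner with the following property. If the target $f$ is described by a pair $(\pi,A)$, where $\pi$ is any permutation of $[n]$ and $A$ is any DFA with $s$ states, then the learner identifies $f$ with $n^{O(s^2)}$ membership and equivalence queries and in time $n^{O(s^4)}$. It is not given $\pi$, $A$ or $s$.*

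*In particular, for every permuted regular language $L$, it learns $L\cap\Sigma^n$ in time polynomial in $n$.*

*Proof.* The learner runs phases $s'=1,2,\dots$. In phase $s'$ it sets $\ell=2s'^2+1$ and $D=s'^4$, and proceeds as follows.

1. Set $R_t=F[\Sigma^t]$ for every nonempty $t$ with $|t|\le\ell$.
2. Run the algorithm of Theorem 2. If it fails, go to the next phase.
3. Construct $(\tau,B)$ and ask an equivalence query. Stop if it is accepted.
4. Apply Lemma 4 to the counterexample, obtaining $t$, $r$ and $v$. Ask for $f(uv)$ for all $u\in\Sigma^t$. Replace $R_t$ by $\{r'\in R_t:f(r'v)=0\}$, and return to step 2.

Step 4 removes $r$, so it decreases $\sum_t\dim R_t$. This sum is initially at most $(1+n|\Sigma|)^\ell$. Hence a phase has $n^{O(\ell)}$ iterations. Each iteration takes time $n^{O(\ell+D)}$ and asks $n^{O(\ell+\log D)}$ queries.

Step 4 never removes a rule that $f$ satisfies, so the system always covers $f$. If phase $s$ is reached, Theorem 1 shows that every system in this phase has index at most $s^4$ along $\pi$. By Theorem 2, step 2 does not fail in this phase, which must therefore end with an accepted query. Summing over $s'\le s$ gives the bounds. ∎

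The proof uses only the index of the canonical system. The same learner therefore succeeds, with the same bounds, if the letters at each position are also renamed by an unknown bijection of $\Sigma$, since this does not change the dimensions $|N_I|$. It also succeeds if $A$ is an unambiguous nondeterministic automaton with $s$ states, since the formula $f(x)=\alpha\,\mu(x\circ\pi)\,\beta$ remains valid.

The accepted automaton may be much larger than $A$. To minimize it over all permutations, we use two known results. Isomorphism of graphs with $m$ vertices can be decided in time $2^{(\log m)^{O(1)}}$ [4]. Finding an isomorphism, and finding generators of an automorphism group, reduce to that decision problem in polynomial time [12]. Both results extend to relational structures of a fixed signature by the usual encoding as graphs.

**Theorem 4** *Fix $s$, and let $f$ be as in Theorem 3. From the accepted hypothesis one can compute, without queries and in time $2^{(\log n)^{O(1)}}$, a pair that describes $f$ and whose DFA has the fewest states among all such pairs.*

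*Proof.* We try all DFAs $A'$ in increasing order of their number $s'$ of states. The search ends with $s'\le s$, so it suffices to find, for a given $A'$, a suitable permutation if one exists. Write $g_\sigma$ for the function described by $(\sigma,A')$, and put $\ell=2s'^2+1$.

The canonical system of a function $g$ given by a pair can be computed in polynomial time. Indeed, $R_t$ is the annihilator of the vectors $(g(uv))_{u\in\Sigma^t}$. Their span is found as in Lemma 2, with the unit vectors of the states in place of the vectors $\rho_e(\cdot)$.

Encode this system as a structure $\mathcal S(g)$ on $[n]$. For each $j\le\ell$ and each $r\in F[\Sigma^j]$, it has a $j$-ary relation, consisting of the tuples of distinct positions on which $g$ satisfies $r$. A permutation $\sigma$ is an isomorphism from $\mathcal S(g_{\mathrm{id}})$ to $\mathcal S(f)$ exactly when $g_\sigma$ and $f$ have the same canonical system.

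If there is no isomorphism, discard $A'$. Otherwise compute an isomorphism $\sigma_0$ and generators of the automorphism group $\Gamma$ of $\mathcal S(f)$. The only possible solutions are the permutations $\gamma\sigma_0$ with $\gamma\in\Gamma$.

By Theorem 1 applied to $g_{\sigma_0}$, the common canonical system has index at most $s'^4$ along $\sigma_0$. So $N_{[n]}$ has at most $s'^4$ words, and Theorem 2 and Lemma 2 compute them. The function $f$ and all the functions $g_{\gamma\sigma_0}$ vanish on $J_{[n]}$. Each of them is therefore determined by its values on $N_{[n]}$.

Since $g_{\gamma\sigma}(x)=g_\sigma(x\circ\gamma)$, the functions $g_{\gamma\sigma_0}$ form one orbit of $\Gamma$, and this orbit has at most $2^{s'^4}$ elements. Enumerate it with the generators, keeping one permutation for each function, and compare each function with $f$ on $N_{[n]}$. ∎

Finally, we show that in our query model the exponent in Theorem 3 cannot be independent of $s$. For $k\ge2$, the language
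$$(0^k0^k+0^k1^k+1^k0^k)^*$$
has a DFA $A_k$ with $4k$ states. These are an initial state, $2k$ states for the first block of a pair, $2(k-1)$ states for the second block, and a sink.

**Theorem 5** *Fix $k\ge2$. For infinitely many $n$, every deterministic learner needs time at least $n^{k-1-o(1)}$ on some target $(\pi,A_k)$, even if it knows $A_k$.*

*Proof.* Let $q$ be large and even. Say that two different cells of a $q\times q$ board *conflict* if they share a row or a column. Make a list in which every conflicting pair occurs $2^{\lceil\sqrt q\rceil}$ times. Each cell occurs in $M=2(q-1)2^{\lceil\sqrt q\rceil}$ pairs of the list. Put $n=kq^2M$. Then $M=n^{1-o(1)}$, while $\binom q{q/2}$ grows faster than every power of $n$.

Partition $[n]$ into fixed *groups* of $kM$ positions, one for each cell. Split each group uniformly at random into $M$ blocks of size $k$, one for each occurrence of its cell. Let $\pi$ read the blocks in the order of the list, and let $f$ be described by $(\pi,A_k)$.

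Define $f^*(x)=1$ if $x$ is constant on every group and no two cells with value 1 conflict, and $f^*(x)=0$ otherwise. This function does not depend on $\pi$. We prove two facts about it.

- *For every fixed $x$, the probability that $f(x)\ne f^*(x)$ is at most $M^{1-k}$.*

  The two functions agree if $x$ is constant on every group. Otherwise $f^*(x)=0$. Fix a group on which $x$ is not constant. For $f(x)=1$, the ones in this group must form a union of $j$ blocks, where $0<j<M$ and $j$ is determined by $x$. This has probability
  $$\binom Mj\Big/\binom{kM}{kj}\le\binom Mj^{1-k}\le M^{1-k}.$$

- *If $(\tau,B)$ describes $f^*$, then $B$ has at least $\binom q{q/2}/n$ states.*

  We adapt the known counting argument for permutation matrices (see [11]). Call the first position of each group in the order $\tau$ its *leader*. Run $B$ on the word that encodes a permutation matrix. Record the time and the state just after it reads the $(q/2)$-th leader with value 1.

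  Suppose that two matrices $Z$ and $Z'$ give the same record. Then the beginning of the first word followed by the rest of the second is accepted. So the first $q/2$ ones of $Z$ do not conflict with the last $q/2$ ones of $Z'$. They therefore occupy the same rows and the same columns as the first $q/2$ ones of $Z'$. Hence at most $((q/2)!)^2$ of the $q!$ matrices share a record, and the bound follows.

Now run the learner for $H=\lfloor M^{k-1}/2\rfloor$ steps, answering all queries according to $f^*$. Its hypotheses have at most $H$ states. For large $q$, the second fact shows that each of them has a counterexample with respect to $f^*$.

This run does not depend on $\pi$, and it involves at most $H$ queried words and counterexamples. By the first fact, there is a $\pi$ for which $f$ agrees with $f^*$ on all of them. For this target all the answers are valid, and no equivalence query has been accepted after $H$ steps. ∎

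In $A_k$, at most three states are reachable at any given position, whatever the value of $k$. So bounded width alone does not give polynomial learning with these hypotheses, and the repetition of the transitions used in Theorem 1 is essential.

Two questions remain open. The optimal exponent is at least linear in $s$ and at most $O(s^4)$, and we have not determined it. We also do not know whether the minimization of Theorem 4 can be done in polynomial time for every fixed $s$.
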